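\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LFD}{\mathsf{LFD}}
\newcommand{\LI}{\mathsf{LFD}+\mathsf I}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\GF}{\mathsf{GF}}
\newcommand{\CRS}{\mathsf{CRS}}
\newcommand{\Prod}{\mathsf{Prod}}
\newcommand{\Emod}{\mathsf E}
\newcommand{\All}{\mathsf A}
\newcommand{\M}{\mathfrak M}
\newcommand{\N}{\mathfrak N}
\newcommand{\A}{\mathfrak A}
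\newcommand{\B}{\mathfrak B}
\newcommand{\bT}{\mathbf T}
\newcommand{\bt}{\mathbf t}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Lev}{\mathit{Lev}}
\newcommand{\Main}{\mathit{Main}}
\newcommand{\Start}{\mathit{Start}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\cl}{cl}

\title{\textbf{Definable Translations, the Finite Model Property,\\
and a Hierarchy of Dependence Logics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare logics by faithful translations whose model transformation is first-order definable. The logics are recursively enumerable, Boolean-closed fragments of first-order logic, each in a finite vocabulary and over a finitely axiomatized class of models. We prove that such a logic has the finite model property if and only if it has a translation of this kind into two-variable first-order logic. One fixed target serves for all of them: the modal logic $\mathsf{S5}\times\mathsf{S5}$ with four letters, which is part of the two-variable logic of dependence and independence. The formula maps are computable, but are not claimed to be efficient or compositional.

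Below this target lies an infinite strict hierarchy. With $k+1$ variables and enough predicates, neither the dependence logic $\LFD$ nor the guarded fragment has a definable faithful translation into either logic with $k$ variables, whatever finite vocabulary the target uses. In particular, the three-variable guarded fragment has none into modal logic. These results respond to a question of van Benthem, Shi and Ouyang about the distance between SAT reductions and faithful translations.
\end{abstract}

\section{Systems, definable translations, and the results}

All vocabularies are finite and consist of relation symbols of positive arity and, occasionally, constants. First-order logic includes equality. The tree-width of a structure is that of its Gaifman graph. We write $\FO^2$ and $\GF^k$ for the relational sentences of two-variable logic and of the $k$-variable guarded fragment.

\smallskip
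{\bf Dependence logics.} A dependence model \cite{BV21} is a structure together with a nonempty team $A$ of assignments to a finite set of variables. Let $s=_Xt$ mean that $s$ and $t$ agree on $X$. Besides relational atoms and Boolean connectives, $\LFD$ has the first two of the following constructs, and $\LI$ has all three:
\begin{align*}
 s\models\Emod_X\psi&\iff t\models\psi\text{ for some }t\in A\text{ with }t=_Xs,\\
 s\models D_Xy&\iff t(y)=s(y)\text{ for all }t\in A\text{ with }t=_Xs,\\
 s\models I_Xy&\iff\text{for each }t\in A\text{ there is }u\in A\text{ with }u=_Xs\text{ and }u(y)=t(y).
\end{align*}
Put $\All\psi:=\neg\Emod_\varnothing\neg\psi$. A \emph{closed} formula is a Boolean combination of formulas $\All\psi$. A \emph{letter} is a predicate which is applied only to the full list of variables and denotes a subset of the team. We write $\LFD^k$ for $\LFD$ with $k$ variables.

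\smallskip
{\bf The question.} Van Benthem, Shi and Ouyang \cite{BSO26} link three undecidable extensions of $\LFD$ with first-order logic. Some of their links are SAT reductions. Others are faithful translations, in which a map on formulas is matched by a map on models going the other way. Their final section asks for a finer hierarchy of such connections, and for a measure of how far apart the two kinds are.

The question is sharpest for decidable logics, since SAT reductions do not distinguish these at all. Purely syntactic translations distinguish very little either \cite{Jer12}. We shall see that there is real structure once the map on models is required to be first-order definable, a condition also discussed in \cite[Section~2]{Ben26}.

\smallskip
{\bf Systems.} We first fix what is being compared.

\begin{definition}
A \emph{system} is a triple $L=(\sigma,\kappa,\Lambda)$. Here $\sigma$ is a vocabulary, $\kappa$ is a satisfiable first-order $\sigma$-sentence, and $\Lambda$ is a nonempty recursively enumerable set of first-order $\sigma$-sentences closed under $\neg$ and $\land$. The \emph{models} of $L$ are the models of $\kappa$, and its \emph{formulas} are the members of $\Lambda$. Two models are \emph{$L$-equivalent} if they satisfy the same formulas. The system has the \emph{finite model property} (FMP) if each formula that is true in a model of $\kappa$ is true in a finite model of $\kappa$.
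\end{definition}

The usual modal, guarded and finite-variable logics give one system for each vocabulary. So does a dependence logic with a fixed set of variables, through its standard translation \cite{BV21,GP21}: the team becomes a predicate, and constants name the current assignment. Two examples are central here.
\begin{itemize}
\item $\CRS_n$ consists of the closed formulas of $\LFD^n$ without dependence atoms, over $2n$ letters. Its standard translation lies in $\GF^n$.
\item $\Prod$ consists of the closed formulas without dependence atoms in two variables $x,y$ and four letters, over the models whose team is a Cartesian product. This is the modal logic $\mathsf{S5}\times\mathsf{S5}$. Inside $\LI$, the product teams are singled out by $\All I_{\{x\}}y$.
\end{itemize}

{\bf Definable translations.} A model transformation $\bT$ is \emph{definable} if it is a first-order interpretation. That is, the domain of $\bT(\N)$ is a definable subset of a finite disjoint union of Cartesian powers of $\N$, modulo a definable equivalence relation. Its relations and constants are definable too, and the defining formulas do not depend on $\N$. This allows case distinctions by sentences, and fixed finite structures as outputs. For each sentence $\varphi$ one can compute a sentence $\varphi^{\bT}$ which holds in $\N$ exactly when $\varphi$ holds in $\bT(\N)$.

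\begin{definition}
Let $L=(\sigma,\kappa,\Lambda)$ and $L'=(\sigma',\kappa',\Lambda')$ be systems. A \emph{definable faithful translation} from $L$ into $L'$ consists of a formula $\Gamma\in\Lambda'$, a definable transformation $\bT$ from the models of $\kappa'\land\Gamma$ onto the models of $\kappa$ up to isomorphism, and a map $\bt:\Lambda\to\Lambda'$, such that
\[
 \bT(\N)\models\varphi\iff\N\models\bt(\varphi)
 \qquad(\varphi\in\Lambda,\ \N\models\kappa'\land\Gamma).
\]
We write $L\le L'$ if there is one, and $L<L'$ if moreover $L'\not\le L$.
\end{definition}

This is the notion of \cite{BSO26} with definability added. The faithful translations constructed there all meet the extra condition. Translations compose, so $\le$ is transitive.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In a definable faithful translation, $\bt$ can be chosen computable.
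\item If $L\le L'$ and $L'$ has the FMP, then so does $L$.
\item Suppose a definable $\bT$ maps the models of $L'$ onto those of $L$ up to isomorphism, and takes $L'$-equivalent models to $L$-equivalent models. Then $L\le L'$, with $\Gamma$ a tautology.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given $\varphi$, search for $\psi\in\Lambda'$ and a proof of $\kappa'\land\Gamma\to(\varphi^{\bT}\leftrightarrow\psi)$.

(b) If $\varphi$ is satisfiable, then so is $\Gamma\land\bt(\varphi)$, by surjectivity. For a finite model $\N$ of the latter, $\bT(\N)$ is a finite model of $\varphi$.

(c) Among models of $\kappa'$, the truth value of $\varphi^{\bT}$ depends only on which members of $\Lambda'$ hold. Since $\Lambda'$ is Boolean-closed, the usual compactness argument makes $\varphi^{\bT}$ equivalent over $\kappa'$ to a member of $\Lambda'$.
\end{proof}

{\bf Main results.} Section~2 proves that a system has the FMP if and only if it translates into $\Prod$, and if and only if it translates into $\FO^2$ (Theorem~\ref{thm:universal}). So in any fixed vocabulary, the guarded, guarded negation, triguarded and adjacent fragments translate into two-variable logic, with no bound on their number of variables (Corollary~\ref{cor:examples}).

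Section~3 proves that $\CRS_{k+1}$ translates into no system whose satisfiable formulas all have models of tree-width less than $k$ (Theorem~\ref{thm:hierarchy}). This excludes $\LFD^k$ and $\GF^k$ as targets. The two theorems together give
\begin{equation}\label{eq:chain}
 \CRS_1<\CRS_2<\CRS_3<\cdots<\Prod .
\end{equation}
By contrast, over varying vocabularies the logics $\GF^k$ with $k\ge2$ are all \textsc{ExpTime}-complete \cite{Gra99}, and hence SAT-reducible to each other in polynomial time.

Section~4 adds two short results. No decidable system receives translations from all decidable systems. There is also a system which receives a SAT reduction from every system, but no translation even from $\CRS_2$.

\smallskip
{\bf Earlier work.} The closest predecessor of Theorem~\ref{thm:universal} is Visser's theorem that Robinson's theory $\mathsf R$ interprets every recursively enumerable theory whose finite parts have finite models \cite{Vis14}. From it we take the idea of building a model from either a nonstandard finite object or a definable initial segment of the numbers. Our task differs because one transformation must serve all theories of the source, reach all of its models, and be invariant under a decidable logic in which no single formula forces infinity. We also use a theorem of Craig and Vaught \cite{CV58}, and chains of witness sets like those of Mycielski \cite{Myc86} and of Kripke's notion of fulfilment.

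The closest predecessor of Theorem~\ref{thm:hierarchy} is the result of Gajarsk\'y, G\l adkowski, Jedelsk\'y, Pilipczuk and Toru\'nczyk \cite{GGJPT25} that graphs of tree-width $t+1$ cannot be obtained from graphs of tree-width $t$ by a first-order transduction. Transductions are one-dimensional. We must exclude interpretations of any dimension, with quotients, and we must exclude every model of a guarded theory as an output. Our invariant is an ordinal rank in the style of Morley and Shelah. Ranks $\omega^n$ are familiar from free pseudospaces \cite{BMZ14}. The graph tools are weak reachability sets \cite{GKRSS18} and layerings of chordal graphs \cite{KP08}.

Gr\"adel, Hirsch and Otto \cite{GHO02} do connect guarded with modal logics, by coding structures as trees. Decoding follows paths of unbounded length. Our theorem shows that, for a faithful translation, no first-order decoding can take its place.

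\section{Translating systems with the FMP into $\Prod$}

\subsection{The main result}

\begin{theorem}\label{thm:universal}
For every system $L$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $L$ has the finite model property.
\item $L\le\Prod$.
\item $L\le\FO^2$ in some vocabulary.
\end{enumerate}
In (ii), the condition $\Gamma$ can be taken to be a tautology.
\end{theorem}

The work lies in the step from (i) to (ii). Formulas of $\Prod$ can describe any finite initial part of a linearly ordered structure, which we call a tape. They give no comparable control over what comes after the first $\omega$ cells. We write a model of $L$ on a tape in stages, and let $\bT$ cut the tape at the first error.

If the cut is finite, the target logic knows everything that is left. If infinitely many stages survive, the first $\omega$ of them determine a complete $L$-theory, and $\bT$ must produce a model of this theory. When there is no last stage, the union of the stages will do. When there is a last stage, it is nonstandard, and the FMP guarantees that a suitable model is coded below it.

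\subsection{Reading a tape from a product team}

A \emph{tape} is a relational structure, possibly empty, with a linear order $<$ which is finite or has an initial segment of type $\omega$. Its elements are \emph{cells}. Cells with finitely many predecessors are \emph{standard}, and we identify them with natural numbers. They induce the \emph{standard part} of the tape. Two tapes are \emph{alike} if their standard parts are isomorphic. For finite tapes this is just isomorphism.

Write $[0,c]$ for the substructure on the cells $\le c$. For a sentence $\chi$, the \emph{trimming} $D^\chi$ of a tape $D$ is the substructure on
\[
 \{c:\ [0,d]\models\chi\text{ for every }d\le c\}.
\]
This is a definable initial segment of $D$. Alike tapes have alike trimmings.

\begin{lemma}[Reading lemma]\label{lem:read}
For every relational vocabulary $\rho$ containing $<$, there is a definable transformation $\bD$ from models of $\Prod$ to $\rho$-tapes with the following properties.
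\begin{enumerate}[label=(\alph*)]
\item $\Prod$-equivalent models give alike tapes.
\item Every $\rho$-structure that is well-ordered by $<$ in a limit order type is isomorphic to some $\bD(\N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Name the four letters $R,Q,\Main,\Start$. Call the values of $x$ \emph{rows} and the values of $y$ \emph{columns}. On a product team, $\Emod_{\{y\}}$ and $\Emod_{\{x\}}$ are the quantifiers $\exists x$ over rows and $\exists y$ over columns, and we write them in this way.

\emph{Step 1: a tape in the vocabulary $\{<,Q,\Main,\Start\}$.}
Let $R[u]$ be the set of columns $w$ with $R(u,w)$. Identify rows with the same set $R[u]$, and order the resulting classes by reverse inclusion of these sets. Let $E$ consist of the classes $p$ such that
\begin{itemize}
\item every class $\le p$ is comparable with all classes, and
\item the chain of classes $\le p$ has a first element, and each of its elements other than $p$ has an immediate successor.
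\end{itemize}
Then $E$ is a downward closed chain, and it is finite or begins with $\omega$. If its cells $0,\ldots,n-1$ exist, then cell $n$ exists exactly when the remaining classes have a least member, and it is that member.

A \emph{column of} $p$ is a column that is $R$-related to the rows in $p$ and to no row in a greater class. Put $Q(p,p')$ if $Q(u,w)$ holds for some row $u\in p$ and some column $w$ of $p'$. Put $\Main(p)$ if $\Main(u,w)$ holds for some $u\in p$ and some column $w$ of $p$, and treat $\Start$ in the same way.

With $\alpha_{<n}:=\bigvee_{i<n}\alpha_i$, define recursively
\begin{align*}
 \alpha_n(x)&:=\neg\alpha_{<n}(x)\land\forall y\bigl(\exists x(\neg\alpha_{<n}(x)\land R(x,y))\to R(x,y)\bigr),\\
 \beta_n(y)&:=\exists x(\alpha_n(x)\land R(x,y))\land\neg\exists x(\neg\alpha_{<n+1}(x)\land R(x,y)).
\end{align*}
By induction, cell $n$ exists iff $\bigwedge_{i\le n}\exists x\,\alpha_i$ holds. In that case $\alpha_n$ defines its rows and $\beta_n$ its columns. The fact $Q(n,n')$ is then expressed by $\exists x\exists y(\alpha_n(x)\land\beta_{n'}(y)\land Q(x,y))$, and similarly for the unary predicates. So equivalent models give alike tapes $E$.

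Every nonempty well-ordered structure in this vocabulary occurs as $E$. Take its elements as both rows and columns, let $R$ be $\le$, keep $Q$, and let $\Main$ and $\Start$ depend on the row alone.

\emph{Step 2: arbitrary vocabularies.}
By repeating last arguments, we may assume that the symbols of $\rho\setminus\{<\}$ have pairwise distinct arities, all at most $r$. A \emph{run} in $E$ is a sequence $z_1,\ldots,z_h$ of at most $r$ consecutive non-main cells, such that $z_1$ is the only start cell among them and $z_h$ is immediately followed by a main or start cell. The run \emph{spells} $(a_1,\ldots,a_h)$ if $Q(z_i,a_i)$ for all $i$. Let $\chi_0$ say:
\begin{itemize}
\item each non-main cell is $Q$-related to exactly one cell, which is an earlier main cell;
\item among any $r$ consecutive cells there is a main or start cell;
\item distinct runs with no main cell between them spell distinct tuples.
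\end{itemize}
The cells of $\bD(\N)$ are the main cells of $E^{\chi_0}$ that have a later main cell in $E^{\chi_0}$. The $h$-ary symbol holds of $\bar a$ if some run of $E^{\chi_0}$ spells $\bar a$ and no main cell lies strictly between $\max\bar a$ and this run.

If $E^{\chi_0}$ is finite, it is determined by the standard part of $E$, and so is $\bD(\N)$. If it is infinite, it has infinitely many standard main cells. Otherwise, infinitely many standard runs after the last of them would spell distinct tuples of bounded length over a finite set. Hence $\bD(\N)$ begins with the standard main cells, and facts about them depend only on standard runs. This proves (a).

For (b), replace each element $a$ of the given structure by a main cell, followed by one run for each fact whose greatest argument is $a$. List these runs in any well-order. The result is well-ordered, all its segments $[0,d]$ satisfy $\chi_0$, and it decodes to the given structure. By Step~1 it occurs as $E$.
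\end{proof}

\subsection{One sentence for the source system}

Fix a system $L=(\sigma,\kappa,\Lambda)$ with the FMP, a computable enumeration $\varphi_0,\varphi_1,\ldots$ of $\Lambda$, and a finite model $\M_*$ of $\kappa$. Replacing constants by singleton predicates, assume that $\sigma$ is relational. Add unary predicates $U,Z,B$ and a binary predicate $S$. Let $\Sigma$ be the theory saying:
\begin{itemize}
\item $U$ is nonempty, and $\kappa$ holds relativized to $U$;
\item $Z$ has exactly one element $\underline 0$, the relation $S$ is a partial function, and the successive $S$-images $\underline 0,\underline 1,\underline 2,\ldots$ exist and are distinct;
\item for each $i$, the relativization of $\varphi_i$ to $U$ is equivalent to $B(\underline i)$.
\end{itemize}
We call the elements $\underline i$ \emph{numerals}. They need not be the first cells of any tape.

Craig and Vaught \cite{CV58} proved the following. If a recursively enumerable theory in a finite vocabulary has only infinite models, then its models are exactly the reducts of the models of a single sentence in a larger finite vocabulary. Apply this to $\Sigma$, replace functions by their graphs, and introduce predicates for subformulas. We obtain a relational vocabulary $\tau$ and a $\tau$-sentence
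\[
 \Phi=\forall\bar x\,\exists\bar y\,\theta(\bar x,\bar y),\qquad\theta\text{ quantifier-free},
\]
whose models have as reducts exactly the models of $\Sigma$. For $\A\models\Phi$, let $U(\A)$ be the $\sigma$-structure induced on $U$. The last group of axioms gives:
\begin{itemize}
\item[$(*)$] If two models $\A,\A'$ of $\Phi$ have the same numerals and agree about $B$ on them, then $U(\A)$ and $U(\A')$ are $L$-equivalent. This holds in particular if $\A$ is a substructure of $\A'$.
\end{itemize}

\subsection{Certificates and the model construction}

We use tapes in the vocabulary $\rho$ consisting of $\tau$, the order, a binary relation $\in$, and a unary predicate for \emph{marked} cells.

The intended meaning of $a\in d$ on $\omega$ is that the $a$-th binary digit of $d$ is $1$. This is Ackermann's coding of the hereditarily finite sets. Members precede the sets they belong to, and $\{a\}=2^a$. Fix $m_0\ge1$ such that
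\[
 m+|\bar y|\cdot m^{|\bar x|}\le2^m\qquad\text{for all }m\ge m_0,
\]
and put $m_{j+1}:=2^{m_j}$. The numbers $m_j$ are the intended marked cells.

Take a new binary symbol $\Lev$, and give each symbol $P$ of $(\tau\setminus\{Z,S\})\cup\{\Lev\}$ its own index $i_P\in\omega$. For a cell $c$ of any $\rho$-tape, put
\[
 P_c:=\{\bar a:\ [0,c]\models\text{``the tuple }\langle i_P,\bar a\rangle\text{ is a member of }c\text{''}\},
\]
using the ordinary $\in$-formula for iterated Kuratowski pairs. If $\in$ has its intended meaning on all of $\omega$, then every choice of finite relations on $\omega$ for these symbols is $(P_c)_P$ for a standard $c$. For nonstandard $c$ we use only that the relations $P_c$ are uniformly definable and lie within $[0,c]$.

Let $\M_c$ be the $\sigma$-structure that the relations $P_c$ induce on $U_c$. Let $\theta_c$ result from $\theta$ by reading each $P\in\tau\setminus\{Z,S\}$ as $P_c$. The symbols $Z$ and $S$ keep their meaning on the tape.

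\begin{definition}
A pair $(c,n)$ of cells is a \emph{certificate} if, with $C_i:=\{a:\Lev_c(i,a)\}$,
\begin{enumerate}[label=(C\arabic*)]
\item $\varnothing\ne U_c\subseteq C_0$ and $\M_c\models\kappa$;
\item for all cells $i<i'\le n$, we have $C_i\subseteq C_{i'}$, and each $\bar x$ in $C_i$ has some $\bar y$ in $C_{i'}$ with $\theta_c(\bar x,\bar y)$;
\item $B_c$ and $B$ agree on all cells $\le n$.
\end{enumerate}
A certificate in a segment is \emph{best} there if $n$ is as large as possible and, for this $n$, the cell $c$ is as small as possible.
\end{definition}

Being a certificate is a first-order property which depends only on $[0,\max(c,n)]$. Let $\chi$ be the conjunction of the following statements.
\begin{enumerate}[label=(T\arabic*)]
\item Every cell except the first has an immediate predecessor.
\item Cell $0$ has no members. If $d'$ immediately follows $d$, then $a\in d'$ iff exactly one of ``$a\in d$'' and ``$b\in d$ for all $b<a$'' holds.
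\item A cell is marked iff it is cell $m_0$, or it has exactly one member and this member is an earlier marked cell.
\item $Z$ has at most one element, and $S$ is a partial function.
\item If $m<m'$ are marked, then each $\bar x$ below $m$ has some $\bar y$ below $m'$ with $\theta(\bar x,\bar y)$.
\item If there is a certificate, then there is a best one.
\end{enumerate}
Here ``below'' is strict. Clause (T2) is the rule for adding one in binary. So on the standard cells of $D^\chi$, membership and the marks have their intended meaning.

For a $\rho$-tape $D$, define $\bF(D)$ by three cases.
\begin{enumerate}[label=\emph{Case \arabic*.},leftmargin=*]
\item $D^\chi$ has marked cells, but no last one. Let $D^\dagger$ be the substructure on the cells below some marked cell of $D^\chi$. By (T5), $D^\dagger\models\Phi$. If the whole tape $D$ satisfies $\Phi$, put $\bF(D):=U(D)$. Otherwise put $\bF(D):=U(D^\dagger)$.
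\item $D^\chi$ has a last marked cell $m$, and $[0,m]$ contains a certificate. By (T6) it contains a best one, $(c,n)$. Put $\bF(D):=\M_c$.
\item Otherwise, put $\bF(D):=\M_*$.
\end{enumerate}
The transformation $\bF$ is definable, and its output is always a model of $\kappa$.

\subsection{Analyzing the construction}

\begin{lemma}[Surjectivity]\label{lem:onto}
Every model $\M$ of $\kappa$ is isomorphic to $\bF(D)$ for a tape $D$ that is well-ordered in a limit order type.
\end{lemma}

\begin{proof}
Extend $\M$ to an uncountable model of $\Sigma$ whose $U$-part is $\M$, and expand this to $\B\models\Phi$. By the choice of $m_0$, there are subsets $A_0\subset A_1\subset\cdots$ with $|A_j|=m_j$ such that $A_{j+1}$ contains witnesses $\bar y$ for all $\bar x$ in $A_j$. Order their union in type $\omega$, so that $A_j$ consists of the cells below $m_j$. Place the remaining elements after them, in a limit order type. Give $\in$ and the marks their intended meaning on $\omega$, with no further facts.

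The finite segments of this tape $D$ satisfy $\chi$, while $[0,\omega]$ violates (T1). So $D^\chi$ is the standard part, Case~1 applies, and $\bF(D)=U(\B)=\M$.
\end{proof}

\begin{lemma}[Invariance]\label{lem:inv}
If $D$ and $D'$ are alike, then $\bF(D)$ and $\bF(D')$ are $L$-equivalent.
\end{lemma}

\begin{proof}
Suppose that $D^\chi$ is finite. Then it is isomorphic to $(D')^\chi$, and Case~2 or Case~3 applies. These cases consult only the trimming, so the outputs are isomorphic.

Suppose now that $D^\chi$ is infinite, and let $\A$ be the standard part of $D$. All the cells $m_j$ are marked, so $\A\models\Phi$ by (T5). It suffices to show that $\bF(D)$ is $L$-equivalent to $U(\A)$, since the same argument applies to $D'$.

In Case~1, $\A$ is a substructure of both $D$ and $D^\dagger$, and $(*)$ gives the claim. If Case~1 does not apply, then $D^\chi$ has a last marked cell $m$, which is nonstandard. We proceed in two steps.

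(i) \emph{For each standard $n$ there is a standard $c$ such that $(c,n)$ is a certificate.}
Choose $l\ge1$ such that every numeral $\underline i$ of $\A$ lying in $[0,n]$ has $i<l$. By the FMP, some finite model $\M$ of $\kappa$ agrees with $U(\A)$ on $\varphi_0,\ldots,\varphi_{l-1}$. We may take its domain to be a subset of $\omega$.

Form a structure on $\omega$ as follows. Take $Z$ and $S$ from $\A$, and take $U$ and the $\sigma$-relations from $\M$. Let $B(\underline i)$ hold iff $\M\models\varphi_i$, and let $B$ be as in $\A$ outside the numerals. This is a model of $\Sigma$, and it agrees with $\A$ about $B$ on $[0,n]$. Expand it to $\B\models\Phi$.

Choose finite sets $C_0\subseteq\cdots\subseteq C_n$ such that $C_0$ contains $[0,n]$ and the domain of $\M$, and $C_{i+1}$ contains witnesses in $\B$ for all tuples from $C_i$. Let $c$ code the relations of $\B$ other than $Z,S$, restricted to $C_n$, together with $\Lev=\{(i,a):i\le n,\ a\in C_i\}$. Then (C1)--(C3) hold.

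(ii) \emph{The best certificate gives a suitable model.}
By (i), Case~2 applies, and the best certificate $(c,n)$ in $[0,m]$ has nonstandard $n$. Let $\mathfrak C$ be the structure on $\bigcup_{i\in\omega}C_i$ with the relations $P_c$ and the tape's $Z$ and $S$. By (C2), $\mathfrak C\models\Phi$. By (C1), $U(\mathfrak C)=\M_c=\bF(D)$.

Both $\mathfrak C$ and $\A$ inherit $Z$ and $S$ from $[0,m]$, where (T4) holds. Hence they have the same numerals. These are standard cells, so they lie below $n$. By (C3), the two structures agree about $B$ on them. Now $(*)$ applies.
\end{proof}

\subsection{The translation into $\Prod$}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
(i)$\Rightarrow$(ii). Put $\bT:=\bF\circ\bD$. It is surjective up to isomorphism by Lemmas~\ref{lem:read}(b) and~\ref{lem:onto}. It takes $\Prod$-equivalent models to $L$-equivalent models by Lemmas~\ref{lem:read}(a) and~\ref{lem:inv}. Apply Proposition~\ref{prop:basic}(c).

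(ii)$\Rightarrow$(iii). The standard translation of $\Prod$ needs only two variables, and so does the sentence defining its models. Thus $\Prod\le\FO^2$ with five binary predicates, by the identity transformation.

(iii)$\Rightarrow$(i). The logic $\FO^2$ has the FMP \cite{Mor75}. Apply Proposition~\ref{prop:basic}(b).
\end{proof}

\begin{corollary}\label{cor:examples}
In any fixed relational vocabulary, each of the following has a definable faithful translation into $\Prod$, and hence into two-variable $\LI$: the logics $\LFD^k$, the guarded fragment, the guarded negation fragment, $\FO^2$, and the equality-free triguarded and adjacent fragments. In vocabularies with at least five binary predicates, the last three all translate into each other.
\end{corollary}

\begin{proof}
These logics have the FMP \cite{Kou21,Gra99,BCS15,Mor75,KR21,BKP23}. The last three contain equality-free $\FO^2$ up to logical equivalence, so $\Prod$ translates into each of them.
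\end{proof}

\section{Refuting translations that save a variable}

\subsection{The main result}

\begin{theorem}\label{thm:hierarchy}
Let $k\ge1$, and let $L'$ be a system in which every satisfiable formula has a model of tree-width less than $k$. Then $\CRS_{k+1}\not\le L'$.
\end{theorem}

We give a theory in $\CRS_{k+1}$ all of whose models have rank at least $\omega^k$. We then show that anything interpreted in a structure of tree-width less than $k$ has smaller rank.

\subsection{Two ranks}

Suppose we are given a collection of infinite sequences $(Y_i)_{i\in\omega}$ of pairwise disjoint subsets of some set, closed under infinite subsequences. Call these sequences \emph{splittings}. They determine a rank $r$ on arbitrary subsets $X$:
\begin{itemize}
\item $r(X)\ge0$ iff $X\ne\varnothing$;
\item $r(X)\ge\alpha+1$ iff some splitting has $r(X\cap Y_i)\ge\alpha$ for all $i$;
\item for limit $\lambda$, $r(X)\ge\lambda$ iff $r(X)\ge\alpha$ for all $\alpha<\lambda$.
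\end{itemize}
For nonempty $X$, the value $r(X)$ is the greatest such ordinal, or $\infty$ if there is none. Induction on $\alpha$ shows that $r$ is monotone, and that a finite union of rank $\ge\alpha$ has a member of rank $\ge\alpha$. One more use of the pigeonhole principle gives:
\begin{itemize}
\item[$(\dagger)$] Let $(Y^1_i)_i,\ldots,(Y^m_i)_i$ be splittings. If $r(X\cap(Y_i^1\cup\cdots\cup Y_i^m))\ge\alpha$ for all $i$, then $r(X)\ge\alpha+1$.
\end{itemize}

We need two instances. For a structure $\N$, the \emph{definable rank} $\rk_\N$ on $N^n$ has as splittings the pairwise disjoint sequences
\[
 Y_i=\{\bar a:\N\models\psi(\bar a,\bar b_i)\},
\]
with one first-order formula $\psi$ for all $i$.

In a graph $G$ with vertex set $V$, a \emph{shallow family} is a sequence $(C_i)$ of pairwise disjoint nonempty sets which induce connected subgraphs, with a common finite bound on the diameters of these subgraphs. The \emph{shallow rank} $\sr_G$ on $V^n$ has as splittings the sequences $Y_i=\{\bar a:a_j\in C_i\}$, for a shallow family $(C_i)$ and a fixed coordinate $j$.

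\subsection{Forcing a high rank}

\begin{lemma}[Lower bound]\label{lem:lower}
There is a satisfiable set $\Theta$ of $\CRS_{k+1}$-formulas such that $\rk_\M(M^{k+1})\ge\omega^k$ for every model $\M$ of $\Theta$.
\end{lemma}

\begin{proof}
Call the variables $v_1,\ldots,v_k,e$, and put $X_j:=\{v_1,\ldots,v_j\}$. The letters are $\mathit{In}_j$ and $\mathit{Out}_j$ for $1\le j\le k$, together with $\mathit{First}$ and $\mathit{Stop}$. Using composition and tests, define relations between assignments by
\[
 \Ch_j:=(=_{X_k})\,;\,\mathit{Out}_j?\,;\,(=_{X_{j-1}\cup\{e\}})\,;\,\mathit{In}_j?,
 \qquad J_j:=\Ch_j\,;\,(=_{X_j}).
\]
For $\gamma=\omega^{k-1}a_1+\cdots+\omega a_{k-1}+a_k<\omega^k$, put
\[
 R_\gamma:=J_k^{a_k}\,;\,J_{k-1}^{a_{k-1}}\,;\cdots;\,J_1^{a_1}.
\]
Thus $R_0$ is the identity. The existential modalities $\langle\cdot\rangle$ for these relations and their converses are expressible by nesting the operators $\Emod_X$. For $n\ge1$, put $\lambda_n:=\langle(\Ch_k;\mathit{First}?)^n\rangle\mathit{Stop}$. The set $\Theta$ consists of all formulas
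\begin{equation}\label{eq:theta}
 \All\langle\Ch_j\rangle\top,\qquad
 \All\langle\Ch_k\rangle\lambda_n,\qquad
 \All\neg\bigl(\langle R_\gamma^{-1}\rangle\lambda_n\land\langle R_\gamma^{-1}\rangle\lambda_{n'}\bigr)\quad(n\ne n').
\end{equation}

\emph{A model of $\Theta$.} The objects are the finite sequences over $\{1,\ldots,k\}\times\omega$, which we call nodes. The node $p(j,n)$ is a \emph{child of type $j$} of $p$. Let $p[j]$ be the longest prefix of $p$ that is empty or ends in a pair $(i,n)$ with $i\le j$. For each node $p$ and each child $p'$ of $p$, the team contains the two assignments
\[
 (p[1],\ldots,p[k],p')\qquad\text{and}\qquad(p'[1],\ldots,p'[k],p').
\]
If $p'$ has type $j$, the first satisfies $\mathit{Out}_j$ and the second satisfies $\mathit{In}_j$. These letters hold nowhere else.

The \emph{node of} an assignment is its $v_k$-value. Assignments with nodes $p$ and $q$ agree on $X_j$ iff $p[j]=q[j]$. Let $\mathit{First}$ hold where the node ends in $(k,0)$. Let $\mathit{Stop}$ hold where it ends in $(k,n)(k,0)^n$ for some $n\ge1$.

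From an assignment with node $p$, the relation $\Ch_j$ leads exactly to the $\mathit{In}_j$-assignments of the type $j$ children of $p$. Hence $\lambda_n$ holds there iff $p(k,0)^n$ is a $\mathit{Stop}$ node. For each $p$ this happens for at most one $n$, and for a node ending in $(k,n)$ it happens for $n$. So the first two groups of axioms hold.

If $s\,J_j\,t$ and $t$ has node $q$, then the node of $s$ is the parent of $q[j]$. Consequently, if $s\,R_\gamma\,t$, the node of $s$ is determined by $\gamma$ and the node of $t$. This gives the third group.

\emph{The rank.} Let $\M$ be any model of $\Theta$, and write $R_\gamma[s]:=\{t:s\,R_\gamma\,t\}$. We show by induction on $\gamma<\omega^k$ that $\rk_\M(R_\gamma[s])\ge\gamma$ for all $s$ in the team. For $\gamma=0$ the set is $\{s\}$. Otherwise let $j$ be greatest with $a_j>0$, and obtain $\delta$ by lowering $a_j$ by one. Then $\gamma=\delta+\omega^{k-j}$ and $R_\gamma=J_j;R_\delta$.

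Suppose $j=k$. For each $n\ge1$, choose $s_n$ with $s\,\Ch_k\,s_n$ and $s_n\models\lambda_n$. The sets $R_\delta[s_n]$ lie in $R_\gamma[s]$ and are defined by one formula with parameters $s_n$. They are pairwise disjoint by \eqref{eq:theta}, and each has rank $\ge\delta$. So $R_\gamma[s]$ has rank $\ge\delta+1$.

Suppose $j<k$. Choose $s'$ with $s\,\Ch_j\,s'$. Every step of $J_{j+1}$ preserves the values on $X_j$. Hence $J_{j+1}^a[s']\subseteq J_j[s]$ for each $a\in\omega$, and therefore
\[
 R_{\delta+\omega^{k-j-1}a}[s']=(J_{j+1}^a;R_\delta)[s']\subseteq R_\gamma[s].
\]
By induction, the rank of $R_\gamma[s]$ is at least $\sup_a(\delta+\omega^{k-j-1}a)=\gamma$.
\end{proof}

\subsection{From definable sets to connected sets}

A \emph{$k$-order} for a structure $\N$ consists of a graph $G$ on its domain which contains the Gaifman graph, and a linear order in which the earlier $G$-neighbours of each vertex form a clique of size less than $k$. One first-order sentence, with two new binary predicates, says that a given pair is a $k$-order.

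A tree decomposition with bags of size at most $k$ yields a $k$-order. Join two vertices if they share a bag, root the tree, and order the vertices by the depth of their topmost bags. The earlier neighbours of a vertex then lie in its topmost bag.

We use the following standard consequence of Gaifman's theorem \cite{Gai82}. For each $q$ there is an $r$, independent of the relational vocabulary, with this property. Given a structure and a formula $\psi(\bar x,\bar y)$ of quantifier rank at most $q$, the tuples $\bar b$ can be coloured with finitely many colours so that $\psi(\bar a,\bar b)\leftrightarrow\psi(\bar a,\bar b')$ whenever $\bar b,\bar b'$ have the same colour and both have Gaifman distance greater than $r$ from $\bar a$.

\begin{lemma}[Comparison]\label{lem:compare}
If $G$ is the graph of a $k$-order for $\N$, then $\rk_\N(X)\le\sr_G(X)$ for all $X\subseteq N^n$.
\end{lemma}

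\begin{proof}
Let $W_d(v)$ be the set of vertices reachable from $v$ by at most $d$ steps to earlier neighbours. It contains $v$ and has at most $k^d$ elements. Moreover,
\begin{equation}\label{eq:weak}
 \text{every path of length at most $d$ from $u$ to $v$ meets }W_d(u)\cap W_d(v).
\end{equation}
To see this, pass to an induced path on a subset of its vertices. No interior vertex of that path has two earlier neighbours on it, as these would be adjacent. So the path descends to its earliest vertex and then ascends.

We show by induction on $\alpha$ that $\rk_\N(X)\ge\alpha$ implies $\sr_G(X)\ge\alpha$. Only the successor step needs an argument. Let the sets $Y_i$ defined by $\psi(\bar x,\bar b_i)$ be pairwise disjoint, with $\sr_G(X\cap Y_i)\ge\alpha$ for all $i$. Treat constants as further parameters, and let $r$ be the locality radius for the quantifier rank of $\psi$.

The unions $W_{2r}(\bar b_i):=\bigcup_lW_{2r}(b_{i,l})$ have bounded size. By the sunflower lemma, we may pass to a subsequence in which any two of them have the same finite intersection $K$. We may also assume that each coordinate $b_{i,l}$ either is a fixed element of $K$ or lies outside $K$ for all $i$.

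For coordinates of the second kind, let $C_{i,l}$ be the ball of radius $r$ around $b_{i,l}$ in $G-K$, and put $O_i:=\bigcup_lC_{i,l}$. By \eqref{eq:weak}, the sets $O_i$ are pairwise disjoint. So each $(C_{i,l})_i$ is a shallow family.

Form a structure $\N_K$ on the same domain. It has a singleton predicate for each element of $K$. For each relation of $\N$ and each way of filling some or none of its places with elements of $K$, it has the resulting relation on the other places, restricted to $N\setminus K$. Its Gaifman graph is contained in $G$ and has no edges at $K$. Every atom of $\N$ is quantifier-free definable in $\N_K$. Hence $\psi$, with its parameters in $K$ substituted, is equivalent to a formula over $\N_K$ of no greater quantifier rank. Apply locality to that formula, and pass to a subsequence on which the remaining parameter tuples have one colour.

Every $\bar a\in Y_i$ now has a coordinate in $O_i$. For suppose not, and choose $i'\ne i$ such that $\bar a$ also avoids $O_{i'}$. Locality gives $\bar a\in Y_{i'}$, contrary to disjointness. Thus
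\[
 Y_i\subseteq\bigcup_{j,l}\{\bar a:a_j\in C_{i,l}\},
\]
and $(\dagger)$ yields $\sr_G(X)\ge\alpha+1$.
\end{proof}

\subsection{Bounding the shallow rank}

Write $\oplus$ for the natural sum of ordinals. It is strictly increasing in each argument.

\begin{lemma}[Products]\label{lem:product}
In any graph $G$, if $B_1,\ldots,B_n$ are nonempty vertex sets whose shallow ranks are ordinals, then
\[
 \sr_G(B_1\times\cdots\times B_n)\le\sr_G(B_1)\oplus\cdots\oplus\sr_G(B_n).
\]
\end{lemma}

\begin{proof}
Use induction on the right-hand side $\beta$. Suppose that a shallow family $(C_i)$ and a coordinate $j$ witness rank $\ge\beta+1$. For some $i$ we have $\sr_G(B_j\cap C_i)<\sr_G(B_j)$, since otherwise $\sr_G(B_j)$ would exceed itself. By induction, the product with $B_j\cap C_i$ in place of $B_j$ has rank below $\beta$. This is a contradiction.
\end{proof}

A graph is \emph{chordal} if it has no induced cycle of length at least four. The graph of a $k$-order is chordal and has no clique of size $k+1$, as one sees by looking at the latest vertex of a cycle or clique.

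\begin{lemma}[Upper bound]\label{lem:upper}
Let $G$ be a chordal graph on $V$ with no clique of size $k+1$. Then $\sr_G(V^n)\le\omega^{k-1}\cdot n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Use induction on $k$. By Lemma~\ref{lem:product}, at each step it suffices to treat $n=1$. For $k=1$ there are no edges. The members of a shallow family are then singletons, which have rank $0$, so $\sr_G(V)\le1$.

Let $k\ge2$. Choose a root in each component. The \emph{level} of a vertex is its distance from its root. Let $H$ be the graph on $V$ which keeps only the edges within a level.

(i) \emph{Two distinct vertices $u,u'$ of level $h$ are adjacent if they are joined by a path whose interior vertices have level greater than $h$.}
Suppose they are not adjacent. Take a shortest such path, and a shortest path from $u$ to $u'$ with interior of level less than $h$. The second exists because $h\ge1$ and one can go towards the root. Together the paths form an induced cycle of length at least four.

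(ii) \emph{$H$ is chordal and has no clique of size $k$.}
It is chordal as a disjoint union of induced subgraphs of $G$. Cliques of level $0$ are singletons. So it suffices to show that a nonempty clique $Q$ of level $h\ge1$ has a common neighbour of level $h-1$. Choose $w$ of level $h-1$ with the most neighbours in $Q$, and suppose that $u\in Q$ is not one of them. Let $w'$ be a neighbour of $u$ of level $h-1$. By maximality, some $u'\in Q$ is adjacent to $w$ but not to $w'$. By (i), $w$ and $w'$ are adjacent. Then $w,u',u,w'$ is an induced cycle, which is impossible.

The induction hypothesis now gives $\sr_H(V^m)<\omega^{k-1}$ for every $m$.

(iii) \emph{If $C$ induces a connected subgraph of finite diameter $d$, then $\sr_G(C)<\omega^{k-1}$.}
For a vertex $v$ of level at least $h$, let its \emph{shadow} $\sh_h(v)$ be the set of vertices of level $h$ that can be reached from $v$ by a path whose other vertices have level greater than $h$. By (i), this is a nonempty clique, so it has at most $k$ elements.

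Let $h_0$ be the least level in $C$. If $h_0>0$, the set $F:=\sh_{h_0-1}(v)$ is the same for all $v\in C$. If $h_0=0$, put $F:=\varnothing$. Let $m:=k(d+1)$. For $v\in C$, let $g(v)\in V^m$ list, with repetitions, all elements of the shadows $\sh_h(v)$ with $h$ between $h_0$ and the level of $v$. We prove by induction on $\alpha$ that
\[
 \sr_G(B)\ge\alpha\quad\Longrightarrow\quad\sr_H(g[B])\ge\alpha\qquad(B\subseteq C).
\]
Again only the successor step needs an argument. Let $(C_i)$ be a shallow family in $G$ with $\sr_G(B\cap C_i)\ge\alpha$ for all $i$. Discard the finitely many $C_i$ that meet $F$. Let $h_i$ be the least level in $C_i$, and let $C_i'$ be the part of $C_i$ at this level.

We have $h_i\ge h_0$. Otherwise, a path in $C_i$ from $B\cap C_i$ to $C_i'$ would first reach level $h_0-1$ at a vertex of $F$. Next, $(C_i')$ is a shallow family in $H$. Indeed, on a path in $C_i$ between two vertices of $C_i'$, successive vertices of level $h_i$ are adjacent by (i).

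For $v\in B\cap C_i$, a path in $C_i$ from $v$ to $C_i'$ first reaches level $h_i$ at a vertex of $\sh_{h_i}(v)\cap C_i'$. Therefore
\[
 g[B\cap C_i]\subseteq\bigcup_{j\le m}\{\bar a\in g[B]:a_j\in C_i'\}.
\]
By induction, the left side has shallow rank $\ge\alpha$ in $H$. So $(\dagger)$ gives $\sr_H(g[B])\ge\alpha+1$. Taking $B=C$, we obtain $\sr_G(C)\le\sr_H(V^m)<\omega^{k-1}$.

By (iii), no shallow family witnesses $\sr_G(V)\ge\omega^{k-1}+1$. This completes the induction.
\end{proof}

\subsection{The hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Suppose that $(\Gamma,\bT,\bt)$ translates $\CRS_{k+1}$ into $L'$. Let $\vartheta$ be a finite conjunction of members of $\Theta$. Then $\Gamma\land\bt(\vartheta)$ is satisfiable in $L'$. It therefore has a model with a $k$-order, and $\vartheta^{\bT}$ holds in that model. By compactness, there is a model $\N$ of $\kappa'\land\Gamma$ with a $k$-order such that $\M:=\bT(\N)$ satisfies all of $\Theta$.

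Add finitely many named isolated points to $\N$, to serve as tags for the pieces of the interpretation. The structure still has a $k$-order, and $\M$ is now the quotient of a definable subset of one power $N^d$. Preimages under the quotient map turn definable splittings of $M^{k+1}$ into definable splittings of $N^{d(k+1)}$. By induction on the rank, the preimage of any set has at least the rank of that set. Lemmas~\ref{lem:lower}, \ref{lem:compare} and~\ref{lem:upper} now give
\[
 \omega^k\le\rk_\M(M^{k+1})\le\rk_\N(N^{d(k+1)})\le\omega^{k-1}\cdot d(k+1)<\omega^k,
\]
a contradiction.
\end{proof}

\begin{remark}
Surjectivity was used only to see that $\Gamma\land\bt(\vartheta)$ is satisfiable. The theorem therefore also holds if faithfulness is taken to mean just the reduction of consequence, with $\bT$ still definable.
\end{remark}

\begin{corollary}\label{cor:strict}
Let $k\ge1$.
\begin{enumerate}[label=(\alph*)]
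\item With at least $2k+3$ predicates of arity $k+1$, neither $\LFD^{k+1}$ nor $\GF^{k+1}$ has a definable faithful translation into $\LFD^k$ or $\GF^k$, in any vocabulary.
\item With seven ternary predicates, $\GF^3$ has no such translation into multimodal logic over arbitrary frames, even with converse and universal modalities.
\item The chain \eqref{eq:chain} holds, and $\Prod$ has no such translation into any $\LFD^k$ or $\GF^k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Satisfiable formulas of $\GF^k$ have models of tree-width less than $k$ \cite{Gra99}. The same holds for $\LFD^k$ and $\CRS_k$ by Appendix~A. The system $\CRS_{k+1}$ translates into both sources in (a), by restricting predicates to the team and forgetting the surplus symbols. So (a) follows from Theorem~\ref{thm:hierarchy} and transitivity. The same argument with $k=2$ proves (b), since these modal formulas have standard translations in the two-variable guarded fragment.

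For (c), we have $\CRS_k\le\CRS_{k+1}$: project the team to the set $X$ of the first $k$ variables, and translate each letter $P$ as $\Emod_XP$. Each $\CRS_k$ has the FMP as a fragment of $\GF^k$, so $\CRS_k\le\Prod$ by Theorem~\ref{thm:universal}. All the negative claims follow from Theorem~\ref{thm:hierarchy} and transitivity.
\end{proof}

\section{Discussion and further directions}

{\bf Finite models versus decidability.} The systems with the FMP have a greatest member under $\le$. The decidable systems do not.

\begin{proposition}
For each decidable system $L'$ there is a decidable system $L$ with $L\not\le L'$.
\end{proposition}

\begin{proof}
Consider the sentences $\alpha$ in one binary relation for which there are a satisfiable formula $\psi$ of $L'$ and a definable $\bT$ taking all models of $\kappa'\land\psi$ to models of $\alpha$. They form a recursively enumerable set of satisfiable sentences. The set of all satisfiable sentences is not recursively enumerable, so some satisfiable $\alpha$ is missing. Let $L$ consist of the Boolean combinations of this $\alpha$, over all structures. This system is decidable. A translation into $L'$ would put $\alpha$ in the set after all, with $\psi=\Gamma\land\bt(\alpha)$.
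\end{proof}

{\bf SAT reductions versus translations.} Even the greatest possible strength for SAT reductions is compatible with a very low position for translations.

\begin{proposition}
There is a system $L'$ to which every system is SAT-reducible, although $\CRS_2\not\le L'$.
\end{proposition}

\begin{proof}
Let $L'$ be full first-order logic over the structures with three injective partial functions, given by their graphs. Two of the functions can describe a grid, and the lengths of paths along the third can name tiles. So the domino problem reduces to satisfiability in $L'$. That problem is complete for the co-recursively enumerable sets \cite{Ber66}, which gives the first claim.

Gaifman graphs of these structures have degree at most six. The proof of Lemma~\ref{lem:compare} used the $k$-order only to obtain sets $W_d(v)$ of bounded size satisfying \eqref{eq:weak}, and here the balls of radius $d$ serve. Connected sets of finite diameter are finite, so they have shallow rank $0$. Thus $\sr_G(V)\le1$, and all powers have finite rank by Lemma~\ref{lem:product}. Now repeat the proof of Theorem~\ref{thm:hierarchy}, using the theory $\Theta$ for $k=1$.
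\end{proof}

{\bf The role of independence.} In \cite{BSO26}, independence atoms force product teams, and with sufficiently many variables this yields all of first-order logic. With two variables, product teams yield exactly the systems with the FMP. Without independence, no number of variables reaches that level, and every added variable increases the strength of $\LFD$.

\smallskip
{\bf What remains open.} The map $\bt$ of Section~2 is obtained by compactness and proof search. It respects Boolean connectives up to equivalence, but it does not proceed quantifier by quantifier, and we give no bound on its growth. We do not know whether $\GF^3$ has a compositional definable translation into $\FO^2$, comparable to the translation from the guarded fragment into $\LFD$ in \cite{BCK22}. The negative results of Section~3 place no restriction on $\bt$. It would also be good to have an intrinsic description of the systems below $\CRS_k$, in the way that Theorem~\ref{thm:universal} describes those below $\Prod$.

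\section{Appendix A: Tree Models for $\LFD$}

For completeness we recall the unravelling argument of \cite{BV21}, in the form used in Corollary~\ref{cor:strict}.

\begin{lemma}
Every satisfiable formula of $\LFD^k$ has a model of tree-width less than $k$, with the team counted as a relation.
\end{lemma}

\begin{proof}
Let the formula hold at $s_0$. For an assignment $s$, put $\cl_s(Y):=\{y:s\models D_Yy\}$, and call $X$ \emph{closed at $s$} if $\cl_s(X)=X$. The set $\cl_s(Y)$ is the least closed superset of $Y$ at $s$, and it is the same at all $t=_Ys$.

Build a tree with root labelled $s_0$. For each $X$ closed at $s$ and each $t=_Xs$ in the team, a node labelled $s$ has a child labelled $t$, along an edge labelled $X$. Each node $\pi$ determines an assignment $\hat\pi$. Its value at $x$ is $(x,\pi')$, where $\pi'$ is the highest ancestor of $\pi$, possibly $\pi$ itself, such that all edges between them contain $x$. These assignments form the new team. Let $P$ hold of exactly the tuples $\hat\pi(\bar x)$ for which $P(\bar x)$ is true at the label of $\pi$.

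Two new assignments agree on $Y$ iff all edges between their nodes contain $Y$. In that case their labels agree on $Y$. Those edges then also contain $\cl_s(Y)$, where $s$ is either label. Conversely, if $\pi$ has label $s$ and $t=_Ys$, then $\pi$ has a child labelled $t$ which agrees with it on exactly $\cl_s(Y)$. Hence each $\hat\pi$ satisfies the same relational and dependence atoms as its label, and by induction the same formulas. The value sets of the assignments $\hat\pi$ are the bags of a tree decomposition, and each has $k$ elements.
\end{proof}

\end{document}
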